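# On Transport Order Sensitivity of Second-Order Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order learner expresses epistemic uncertainty by a distribution over probability distributions. In classification with one label per instance, no loss is strictly proper for such predictions, and the usual remedy is richer feedback. We show that this remedy has an unavoidable cost. A proper score never gets worse when the prediction is *mixed* with the target. We ask whether the same can hold when the prediction is *moved* to the target by optimal transport. For three or more classes, the continuous rules with this property are exactly the first-order proper scoring rules applied to the mean prediction, even if the loss sees the ground-truth probabilities. Moreover, for every real-valued strictly proper rule, continuous or not, moving an ensemble with $N$ members halfway to the target can multiply the regret by a factor of order $\sqrt N$. Both results hold for forecasts in any dimension $d\ge2$, and both fail in dimension one.

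## 1 Introduction

Ensembles and evidential networks predict a distribution $P$ over first-order distributions, whose spread is meant to describe what the learner does not know. Bengs, Hüllermeier and Waegeman (2023) introduced second-order scoring rules to study whether a loss can make such predictions honest. A single label depends on the target only through its average distribution, so no single-label rule is strictly proper on all second-order distributions.[^1] They attribute the difficulty to the absence of first-order observations. Richer feedback does help. Repeated labels reveal higher moments of the target (Frongillo et al., 2015; Johnson et al., 2024; Ahdritz et al., 2025), and if the first-order distribution is observed, the energy score is strictly proper (Gneiting and Raftery, 2007).

A useful loss must also compare two imperfect predictions sensibly. Here Bengs et al. (2023, Theorem 4.6), following Nau (1985), give a guarantee: every proper rule is *order sensitive*, so its score is non-increasing along the mixture $(1-t)P+tQ$ from a prediction $P$ to the target $Q$. However, there are two ways to interpolate between second-order distributions. Mixing changes the weights of the members of an ensemble. One can instead change the members, matching them optimally with those of $Q$ and moving each towards its partner. The second path is a Wasserstein geodesic, and it describes an ensemble whose members become more accurate. This leads to our question: *which second-order scoring rules are order sensitive along these paths?*

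Related requirements have a long history. They include sensitivity to distance for ordered outcomes (Staël von Holstein, 1970) and order sensitivity for vector-valued functionals (Fissler and Ziegel, 2019). The closest results known to us concern convexity along Wasserstein geodesics. The regret of the continuous ranked probability score (CRPS) on the line has this convexity (Duong et al., 2024), and that of the energy score in dimension $d\ge2$ does not (Hertrich et al., 2024). More generally, for $d\ge2$ a continuous geodesically convex functional is convex along all couplings (Cavagnari et al., 2023). The point mass at the mean of any minimiser is then a minimiser too (Di Marino et al., 2026, Theorem 2.12), which excludes strict propriety.

These results do not answer our question, which concerns only monotonicity, and only along geodesics that end at the target. The squared Wasserstein distance to the target is monotone in this sense and has a unique minimiser. An obstruction must therefore use the fact that a score is an expected loss.

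We find such an obstruction, and it persists when monotonicity is relaxed by an arbitrary constant factor. In dimension $d\ge2$, suppose that going halfway to the target increases the regret by at most a fixed factor. Then the rule is not strictly proper (Theorem 5.1). If it is continuous, it depends on the prediction only through its mean (Theorem 5.2). For continuous rules, this decides the question in classification for every number of classes and labels (Corollary 5.3).

[^1]: We need only this statement about strict propriety. Part (i) of their Theorem 5.1 has to be read in the same sense, since the binary Brier score of the mean prediction satisfies its hypotheses and is proper.

## 2 Setting and Notation

We fix a query instance and omit it from the notation. First-order distributions $p_\theta$ on the label space $\mathcal Y$ are indexed by a convex set $\Theta\subset\mathbb R^d$ with non-empty interior, and $|\cdot|$ is the Euclidean norm.

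An *ensemble* is a finitely supported probability measure on $\Theta$, and its *members* are its support points. We write $\mathcal E$ for the set of ensembles, $\bar P$ for the mean of $P$, and $\langle u,v\rangle=\int u\,dv$. Our conditions are imposed only on $\mathcal E$, so the negative results also apply to rules defined on larger classes.

**Losses and scoring rules.** A loss is any function $L:\mathcal E\times\Theta\to\mathbb R$. It may thus use the ground-truth parameter. A loss $L_2$ that uses $k$ independent labels is included through

$$L(P,\theta)=\mathbb E_{Y_1,\dots,Y_k\sim p_\theta}\,L_2(P,Y_1,\dots,Y_k),$$

and $k=1$ is the setting of Bengs et al. (2023). With $L_P=L(P,\cdot)$, the scoring rule, its entropy and its regret are

$$S(P,Q)=\langle L_P,Q\rangle,\qquad G(Q)=S(Q,Q),\qquad D(P,Q)=S(P,Q)-G(Q).$$

The rule is *proper* if $D\ge0$, and *strictly proper* if also $D(P,Q)>0$ for $P\ne Q$. It is *continuous* if, for each $n$, the value $L(\sum_{i\le n}w_i\delta_{\theta_i},\theta)$ is jointly continuous in the weights, the members and $\theta$. Adding a function of $\theta$ alone to $L$ does not change $D$.

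**Example 2.1 (Classification).** For $K$ classes, $\Theta$ is the probability simplex and $d=K-1$. If the loss uses $k$ labels, each $L_P$ is a polynomial of degree at most $k$. In particular, the single-label losses are those for which every $L_P$ is affine.

**Example 2.2 (Regression).** Let $p_\theta=\mathrm N(\mu,\sigma^2)$ with $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$. Then $|\theta-\theta'|$ is the quadratic Wasserstein distance between $p_\theta$ and $p_{\theta'}$.

## 3 Order Sensitivity along Transport Paths

A coupling $\pi$ of $P$ and $Q$ is *optimal* if it minimises $\sum_{a,b}\pi(a,b)|a-b|^2$. It defines the displacement interpolation of McCann (1997),

$$\pi_t=\sum_{a,b}\pi(a,b)\,\delta_{(1-t)a+tb},\qquad t\in[0,1]. \tag{1}$$

**Definition 3.1.** A proper rule is *transport order sensitive* if $t\mapsto S(\pi_t,Q)$ is non-increasing for all $P,Q\in\mathcal E$ and all their optimal couplings $\pi$. The *overshoot* $\kappa_N$ of a proper rule is the least $\kappa\ge0$ such that

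$$D(\pi_{1/2},Q)\le\kappa\,D(P,Q) \tag{2}$$

for all $P,Q$ with at most $N$ members and all their optimal couplings. If there is no such $\kappa$, then $\kappa_N=\infty$. We put $\kappa_\infty=\sup_N\kappa_N$.

Transport order sensitivity implies $\kappa_\infty\le1$. There are two basic examples.

**Proposition 3.2.** *A proper rule for which all differences $L_P-L_{P'}$ are affine is transport order sensitive.*

*Proof.* For $s<t$, the function $x\mapsto\langle L_{\pi_s}-L_{\pi_t},\pi_x\rangle$ is affine on $[0,1]$. By propriety it is non-positive at $s$ and non-negative at $t$. It is therefore non-negative at $1$. ∎

**Example 3.3 (CRPS).** For $d=1$, the loss $L(P,\theta)=\int\big(P((-\infty,x])-1_{\{\theta\le x\}}\big)^2dx$ is continuous and strictly proper. The function $t\mapsto D(\pi_t,Q)$ is convex (Duong et al., 2024, Lemmas 4.1 and 4.2). It is also non-negative and vanishes at $1$, so it is non-increasing.

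## 4 Curvature of Second-order Scoring Rules

Throughout this section, $S$ is proper. We show that bounded overshoot forces its entropy to be flat in many directions. The three lemmas are proved in Appendix B.

The entropy $G=\inf_PS(P,\cdot)$ is concave. If $P$ and $P+v$ are ensembles, propriety gives

$$\langle L_{P+v},v\rangle\le G(P+v)-G(P)\le\langle L_P,v\rangle. \tag{3}$$

For a continuous rule it follows that $\partial_vG(P)=\langle L_P,v\rangle$. Without continuity, we use the second difference

$$J(P;v):=2G(P)-G(P+v)-G(P-v)=D(P,P+v)+D(P,P-v)\ge0. \tag{4}$$

For finite $F\subset\Theta$, let $\Delta_F$ be the simplex of ensembles supported in $F$. Let $V_F$ be the space of signed measures on $F$ with total mass zero. On $\Delta_F$, the function $G$ is bounded below by concavity and above by propriety.

A *test function* is a smooth $\varphi\ge0$ with compact support in the relative interior of $\Delta_F$. For $v\in V_F$, define

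$$\|v\|_\varphi^2:=-\int G(\rho)\,\partial_v^2\varphi(\rho)\,d\rho=\lim_{\varepsilon\to0}\varepsilon^{-2}\int J(\rho+\varepsilon w;\varepsilon v)\,\varphi(\rho)\,d\rho. \tag{5}$$

The equality holds for every $w\in V_F$, by a change of variables that moves the differences onto $\varphi$. Thus $\|\cdot\|_\varphi^2$ is a positive semidefinite quadratic form.

Call $v$ *flat on $F$* if $\|v\|_\varphi=0$ for every test function. In that case the Cauchy–Schwarz inequality gives $\partial_w\partial_vG=0$ in the sense of distributions, for all $w\in V_F$. Hence, in the relative interior of $\Delta_F$, the entropy is affine on all lines parallel to $v$, with a common slope.

### 4.1 Crossing Geodesics

A *flow* on a finite set $Z$ is a function $f:Z\times Z\to[0,\infty)$, and the measures $f_t$ are defined as in (1). We call $f$ *optimal on $Z$* if there is a potential $\psi:Z\to\mathbb R$ such that

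$$\psi(b)-\psi(a)\le|a-b|^2\quad\text{for all }a,b\in Z,\quad\text{with equality if }f(a,b)>0. \tag{6}$$

Suppose two geodesics have the same midpoint. If this midpoint is a good prediction for both targets, then the rule can hardly distinguish the targets. The first lemma makes this quantitative.

**Lemma 4.1.** *Let $F\subset Z\subset\Theta$ with $|Z|\le N$ and $\kappa_N<\infty$. Let $f,g$ be optimal on $Z$ with $f_{1/2}=g_{1/2}$. Suppose that $f_1-f_0$, $g_1-g_0$ and $f_1-g_1$ belong to $V_F$. Then, for every test function on $\Delta_F$,*

$$\|f_1-g_1\|_\varphi^2\le4\kappa_N\big(\|f_1-f_0\|_\varphi^2+\|g_1-g_0\|_\varphi^2\big).$$

Now let $d\ge2$ and identify $\mathbb R^2$ with a coordinate plane. For a square $A=[x,x']\times[y,y']$, put

$$r(A)=\delta_{(x,y)}+\delta_{(x',y')}-\delta_{(x',y)}-\delta_{(x,y')}.$$

If the corners of $A$ lie in $\mathbb Z^2$, then $r(A)$ is the sum of $r$ over the unit cells of $A$. Set $B=160$ and $A_m=[(2m-1)B,2mB]\times[0,B]$.

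Under quadratic cost, a path made of very short steps carries mass almost for free. The next lemma uses such paths to send mass from many distant squares through a single cell. The two flows cross this cell along its two diagonals, which have the same midpoint.

**Lemma 4.2.** *There is an absolute integer constant $C\ge4B$ with the following property. For $M\ge1$ and signs $s_1,\dots,s_{2M}\in\{\pm1\}$, put*

$$\tau=\sum_{m=1}^Ms_m\,r(A_m),\qquad\tau'=\sum_{m=M+1}^{2M}s_m\,r(A_m).$$

*Then there are a set $W\subset[-CM,CM]^2$ with $|W|\le CM^2$ and flows $f,g$ on $W$ such that*

$$f_{1/2}=g_{1/2},\quad f_1-f_0=\tau+\tau',\quad g_1-g_0=\tau-\tau',\quad f_1-g_1=M\,r([0,1]^2)+\tau'.$$

*Both flows are optimal on every finite $Z\supset W$ in which each additional point lies in $\mathbb Z^2$ or has distance at least $2$ from the plane.*

### 4.2 Flat Directions

Call a two-dimensional square $T$, in any orientation, *small* if its concentric enlargement by the factor $3$ lies in $\Theta$. Similarities preserve optimal couplings, so we may choose coordinates adapted to $T$.

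**Proposition 4.3.** *Let $T$ be a small square, with coordinates chosen so that $T=[0,n]^2$ for an integer $n\ge2CM$. Let $F\subset\Theta$ be finite and contain $T\cap\mathbb Z^2$. Suppose that each point of $F$ lies in $\mathbb Z^2$ or has distance at least $2$ from the plane. If $N\ge|F|+CM^2$ and*

$$(1+4\sqrt{\kappa_N})\,B^2<\sqrt M, \tag{7}$$

*then $r(T)$ is flat on $F$.*

*Proof.* Fix $\varphi$, and let $\beta$ be the maximum of $\|r(A)\|_\varphi$ over the unit cells $A$ of $T$. Since $n\ge2CM$, we can translate and reflect the lattice so that the maximum is attained at $[0,1]^2$ and $[0,CM]^2\subset T$. Then $A_1,\dots,A_{2M}\subset T$ and $[-CM,CM]^2\subset\Theta$.

Each $A_m$ consists of $B^2$ cells, so $\|r(A_m)\|_\varphi\le B^2\beta$. Choose the signs one at a time, giving each new term a non-positive inner product with the preceding partial sum. This yields

$$\|\tau\|_\varphi,\ \|\tau'\|_\varphi\le\sqrt M\,B^2\beta.$$

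Apply Lemmas 4.2 and 4.1 with $Z=F\cup W$. By the parallelogram law,

$$\|M\,r([0,1]^2)+\tau'\|_\varphi^2\le8\kappa_N\big(\|\tau\|_\varphi^2+\|\tau'\|_\varphi^2\big)\le16\kappa_NMB^4\beta^2.$$

The triangle inequality gives $M\beta\le(1+4\sqrt{\kappa_N})\sqrt M\,B^2\beta$. By (7), $\beta=0$. Summing over the cells of $T$ gives $\|r(T)\|_\varphi=0$. ∎

The measures $r(T)$ annihilate $|\theta|^2$, so Proposition 4.3 still allows a rule to score the total variance. The last lemma excludes this. It also covers binary classification.

**Lemma 4.4.** *Let $U$ be the span of $|\theta|^2$ and the affine functions. Alternatively, let $d=1$ and let $U$ be the space of polynomials of degree at most $k$, where $k\ge1$. Suppose that $S$ is continuous, $\kappa_\infty<\infty$, and $L_P\in U$ for every $P$. Then $L_P$ depends only on $\bar P$, and all differences $L_P-L_{P'}$ are affine.*

## 5 Non-existence of Strictly Proper Rules with Bounded Overshoot

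Our first main result makes no regularity assumption on the loss.

**Theorem 5.1.** *There are absolute constants $c_0>0$ and $N_0$ such that, for $d\ge2$, every strictly proper rule satisfies*

$$\kappa_N\ge c_0\sqrt N\qquad\text{for all }N\ge N_0.$$

*In particular, no strictly proper rule is transport order sensitive.*

*Proof.* Take any small square $T$, and let $n=2CM$ and $F=T\cap\mathbb Z^2$. Then $|F|+CM^2\le C_1M^2$ for an absolute constant $C_1$. Given $N\ge C_1$, choose $M=\lfloor\sqrt{N/C_1}\rfloor$.

By (4) and strict propriety, $G$ is not affine on any segment, so $r(T)$ is not flat. Hence (7) fails, which means $4\sqrt{\kappa_N}\ge\sqrt M/B^2-1$. This gives the claim for all $N$ above an absolute threshold. ∎

For continuous rules we obtain a full characterisation.

**Theorem 5.2.** *Let $d\ge2$ and let $S$ be continuous and proper. The following are equivalent.*

*(i) $S$ is transport order sensitive.*

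*(ii) $\kappa_\infty<\infty$.*

*(iii) $L(P,\theta)=c(\theta)+\alpha(\bar P,\theta)$ for functions $c$ and $\alpha$, where $\alpha$ is affine in $\theta$.*

*Proof.* Statement (i) implies (ii) by definition, and (iii) implies (i) by Proposition 3.2.

Assume (ii). Fix $M$ so large that (7) holds for every $N$. Let $T$ be a small square, and choose coordinates in which $T=[0,1]^2$. Consider two ensembles whose members have rational coordinates. After scaling by a large common multiple $n$ of the denominators, their supports lie in a set $F$ as in Proposition 4.3. Thus $\partial_{r(T)}G(P)=\langle L_P,r(T)\rangle$ is constant on the relative interior of $\Delta_F$, and by continuity on all of $\Delta_F$. It therefore has the same value for all rational ensembles, and by continuity for all ensembles.

Fix $P_0\in\mathcal E$. We have shown that, for every $P$, the continuous function $u=L_P-L_{P_0}$ satisfies $\langle u,r(T)\rangle=0$ for all small squares. Letting the side length tend to zero gives $\partial_e\partial_{e'}u=0$ in the interior of $\Theta$, in the sense of distributions, for all orthonormal $e,e'$.

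Let $i\ne j$. The pair $e_i,e_j$ gives $\partial_i\partial_ju=0$, and the pair $(e_i\pm e_j)/\sqrt2$ gives $\partial_i^2u=\partial_j^2u$. The common second derivative is constant, because its $j$th derivative equals $\partial_i(\partial_i\partial_ju)=0$. Hence $u$ is an affine function plus a multiple of $|\theta|^2$. Lemma 4.4, applied to the loss $L_P-L_{P_0}$, now gives (iii). ∎

Thus the overshoot of a continuous rule is either at most $1$ or infinite. In the first case, every ensemble incurs exactly the same loss as the point prediction $\delta_{\bar P}$.

One can also read $\theta$ as an ordinary observation in $\mathbb R^d$. The theorems then show that no strictly proper multivariate score retains the property of the CRPS in Example 3.3, even up to a constant factor.

**Remark.** The growth in Theorem 5.1 cannot be improved beyond a polynomial. The strictly proper loss $L(P,\theta)=\sum_zP(\{z\})^2-2P(\{\theta\})$ has $D(P,Q)=\|P-Q\|_{\ell^2}^2$, and it satisfies $\kappa_N\le2N^2$.

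To see this, let $f$ be the off-diagonal part of an optimal coupling. It has no directed cycle, so it is a sum of simple paths of total weight $t=\|(Q-P)_+\|_{\ell^1}\le\sqrt{N D(P,Q)}$. Hence $\|f_1\|_{\ell^2}^2\le Nt^2$. Distinct pairs $(a,b),(a',b')$ in its support have distinct midpoints, since optimality gives $(a-a')\cdot(b-b')\ge0$. It follows that $\|f_{1/2}\|_{\ell^2}\le\|f_1\|_{\ell^2}$. As both measures are non-negative, $D(\pi_{1/2},Q)=\|f_{1/2}-f_1\|_{\ell^2}^2\le2Nt^2$.

### 5.1 Classification

**Corollary 5.3.** *Let $S$ be a continuous proper rule for $K$ classes. Suppose that $K\ge3$, or that $K=2$ and the loss uses a fixed finite number of labels. Then transport order sensitivity and $\kappa_\infty<\infty$ are both equivalent to the representation*

$$L(P,p)=c(p)+\mathbb E_{Y\sim p}\,L_1(\bar P,Y),$$

*where $L_1$ is a proper first-order loss.*

*Proof.* The three statements of Theorem 5.2 are equivalent in both cases. For $K=2$ this follows from Example 2.1, Lemma 4.4 and Proposition 3.2. Statement (iii) is the displayed representation with $L_1(q,y)=\alpha(q,\delta_y)$. Propriety of $L_1$ is the inequality $D(\delta_q,\delta_p)\ge0$. ∎

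The remaining case is binary classification with access to the ground-truth probability. There the CRPS is strictly proper and transport order sensitive.

Our proofs use atomic distributions and ties between couplings. The next result shows that excluding them does not help. It applies, for example, to finite mixtures of Dirichlet distributions and to equally weighted ensembles.

**Proposition 5.4.** *Suppose that $L$ is proper and extends to a jointly continuous function on $\mathbb P(\Theta)\times\Theta$, where $\mathbb P(\Theta)$ is the set of all distributions on the simplex with the weak topology. Let $\mathcal Q\subset\mathbb P(\Theta)$ be dense and let $\kappa<\infty$. If every pair $P,Q\in\mathcal Q$ has at least one optimal coupling satisfying (2), then $\kappa_\infty\le\kappa$.*

*Proof.* We use two standard facts (Ambrosio et al., 2008, Proposition 7.1.3 and Lemma 7.2.1). On a compact set, weak limits of optimal couplings are optimal. Also, two interior points of a Wasserstein geodesic have a unique optimal coupling.

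Let $\pi$ be an optimal coupling of two ensembles and let $0<s<1/2$. Approximate $\pi_s$ and $\pi_{1-s}$ from $\mathcal Q$, and choose optimal couplings satisfying (2). A subsequence converges to the unique optimal coupling of $\pi_s$ and $\pi_{1-s}$, whose midpoint is $\pi_{1/2}$. Since $D$ is jointly continuous,

$$D(\pi_{1/2},\pi_{1-s})\le\kappa\,D(\pi_s,\pi_{1-s}).$$

Let $s\to0$. ∎

### 5.2 Regression

**Corollary 5.5.** *In Example 2.2, let $S$ be continuous and proper with $\kappa_\infty<\infty$. Then $L_P$ depends only on $(\mathbb E_P\mu,\mathbb E_P\sigma)$. If the loss uses a single label, then $D(P,Q)=0$ whenever $\mathbb E_P\mu=\mathbb E_Q\mu$.*

*Proof.* Theorem 5.2 gives the first claim and shows that $u=L_P-L_Q$ has the form $a_0+a_1\mu+a_2\sigma$. For a single-label loss, $u(\mu,\sigma)$ is the integral of a fixed function against $\mathrm N(\mu,\sigma^2)$. Averaging $\mathrm N(\mu,1)$ over a standard normal $\mu$ gives $\mathrm N(0,2)$. Hence $a_0+a_2=a_0+\sqrt2\,a_2$, so $a_2=0$. If the means of $\mu$ agree, then $0\le D(P,Q)=\langle u,Q\rangle=\langle u,P\rangle\le0$. ∎

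Any continuous proper loss that responds to the epistemic variance $\mathbb V_P(\mu)$ at fixed $(\mathbb E_P\mu,\mathbb E_P\sigma)$ therefore has infinite overshoot. This includes the negative log-likelihood of the predictive mixture.

## 6 Conclusion

Richer feedback makes strictly proper second-order scoring possible. However, once first-order distributions have two free parameters, a continuous proper rule that scores anything beyond the mean prediction must sometimes penalise progress along an optimal transport path, and by an arbitrarily large factor. In multi-class classification, the continuous rules that avoid this are, up to an irrelevant additive term, the proper single-label rules.

These are worst-case statements about real-valued losses and quadratic transport cost. They do not assert that a particular training algorithm fails, and we have not optimised the constants. We leave open the case of other costs, and the exact growth of the smallest overshoot of a strictly proper rule, which lies between the orders $\sqrt N$ and $N^2$.

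## A List of Symbols

| Symbol | Meaning |
|---|---|
| $\mathcal E$, $\bar P$ | ensembles on $\Theta$, mean of $P$ |
| $S$, $G$, $D$ | scoring rule, entropy, regret |
| $\pi_t$, $f_t$ | interpolation of a coupling or flow, see (1) |
| $\kappa_N$ | overshoot, see (2) |
| $\Delta_F$, $V_F$ | ensembles and zero-mass signed measures on $F$ |
| $J$, $\lVert\cdot\rVert_\varphi$ | second difference and curvature seminorm, see (4) and (5) |
| $r(A)$ | alternating sum of point masses at the corners of $A$ |

## B Missing Proofs of Section 4

### B.1 Proof of Lemma 4.1

Let $P$ be an ensemble with support $Z$. For small $\varepsilon>0$, the measure $\nu=P-\varepsilon f_0$ is non-negative. The two flows have equal total mass, so

$$Q=\nu+\varepsilon f_1,\qquad P'=\nu+\varepsilon g_0,\qquad Q'=\nu+\varepsilon g_1$$

are ensembles. Each differs from $P$ by $\varepsilon$ times a fixed element of $V_F$.

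Couple $P$ with $Q$ by leaving $\nu$ in place and moving the remaining mass according to $\varepsilon f$. By (6), this coupling costs $\langle\psi,Q-P\rangle$ and no coupling costs less. The analogous coupling of $P'$ and $Q'$ is optimal too. Both have the midpoint $R=\nu+\varepsilon f_{1/2}$.

Propriety gives $2G(\frac{Q+Q'}2)\le S(R,Q)+S(R,Q')$. Together with (2) and (4), this yields, for small $\varepsilon$,

$$
\begin{aligned}
J\big(\tfrac{Q+Q'}2;\tfrac{Q-Q'}2\big)&\le D(R,Q)+D(R,Q')\\
&\le\kappa_N\big(D(P,Q)+D(P',Q')\big)\\
&\le\kappa_N\big(J(P;Q-P)+J(P';Q'-P')\big).
\end{aligned}\tag{8}
$$

It remains to remove the mass on $Z\setminus F$. Let $\omega$ be uniform on $Z$ and let $0<\eta<1$. Define $G_\eta(\rho)=G((1-\eta)\rho+\eta\omega)$ on $\Delta_F$.

Apply (8) with $P=(1-\eta)\rho+\eta\omega$ and with $(1-\eta)\varepsilon$ in place of $\varepsilon$. For small $\varepsilon$, this is valid simultaneously for all $\rho$ in the support of $\varphi$. The three $J$-terms are second differences of $G_\eta$, with increments $\frac\varepsilon2(f_1-g_1)$, $\varepsilon(f_1-f_0)$ and $\varepsilon(g_1-g_0)$. Their centres have the form $\rho+\varepsilon w$ with $w\in V_F$ fixed. Integrate against $\varepsilon^{-2}\varphi$ and let $\varepsilon\to0$. By the calculation in (5), we obtain the claimed inequality for the quadratic form $-\int G_\eta\,\partial_v^2\varphi$.

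The functions $G_\eta$ are uniformly bounded, because $G$ is bounded on $\Delta_Z$. Concavity and propriety give

$$(1-\eta)G(\rho)+\eta G(\omega)\le G_\eta(\rho)\le(1-\eta)G(\rho)+\eta S(\rho,\omega).$$

Thus $G_\eta\to G$ pointwise as $\eta\to0$, and dominated convergence completes the proof. ∎

### B.2 Proof of Lemma 4.2

**Step 1: Wires.** We construct eight lattice paths, called *wires*. Two start at each corner of $[0,1]^2$, which is their *root*.

The *first legs* of the wires extend the sides of the unit square outwards to the boundary of $[-8,8]^2$. They form four parallel pairs of *twins*, which we call north, south, east and west. Each wire then turns away from its twin and follows the boundary to the next point of $4\mathbb Z^2$. This is its *second leg*. For example, the east twins begin with

$$(1,1)\to(8,1)\to(8,4),\qquad(1,0)\to(8,0)\to(8,-4).$$

Each wire is assigned $M$ *terminals*. For $m\le M$, assign the two positive corners of $s_mr(A_m)$ to the north wires and the two negative corners to the south wires, one corner to each wire. For $m>M$, assign the positive corners to the east wires and the negative corners to the west wires.

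We continue the wires as disjoint self-avoiding paths in the grid $4\mathbb Z^2$, each passing through its terminals. For this routing only, measure coordinates in units of $4$. The paths then start at $(\pm2,\pm1)$ and $(\pm1,\pm2)$. The terminals are $(40i,0)$ and $(40i,40)$ for $1\le i\le4M$.

- From $(2,1)$, go east. From $(1,2)$, go north to row $3$ and then east. From $(-1,2)$, go north to row $5$ and then east. From $(-2,1)$, go one step west, north to row $7$, and then east. Reflect these paths for the four lower wires. The eight paths now form a ribbon running east on rows two apart.
- The ribbon can shift by one row per column: all paths step up, or all step down, and then all step east. The paths remain disjoint. At most $14$ shifts bring any prescribed path to row $0$. The ribbon can therefore visit each terminal in row $0$ with the correct wire, while staying between rows $-14$ and $14$.
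- After the last of these terminals, the $j$th highest path turns north in column $160M+20+j$ and west in row $31+2j$. Running west between rows $26$ and $54$, the ribbon visits the terminals in row $40$ in the same way, and ends in column $40$.

Return to the original units. The greatest wire length $\Lambda$ is an integer of size $O(M)$. Put $h=1/(2\Lambda)$, and let $W$ consist of the points of $h\mathbb Z^2$ on the wires. The required bounds on $W$ hold for an absolute constant $C$.

**Step 2: Flows.** On an *outgoing* wire, send one unit of mass from the root to each terminal, following the wire in steps of length $h$. On an *incoming* wire, do the reverse.

- In $f$, the north and east wires are outgoing and the others are incoming. In addition, mass $2M$ moves directly from $(0,0)$ to $(1,1)$.
- In $g$, the north and west wires are outgoing and the others are incoming. In addition, mass $2M$ moves directly from $(1,0)$ to $(0,1)$.

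Inflow equals outflow everywhere except at the terminals. This gives $f_1-f_0=\tau+\tau'$ and $g_1-g_0=\tau-\tau'$.

Each wire step carries the same mass in both flows, possibly in opposite directions. The two diagonals have the same midpoint. Therefore

$$f_{1/2}=g_{1/2},\qquad(f_0+f_1)-(g_0+g_1)=2M\,r([0,1]^2).$$

The formula for $f_1-g_1$ follows.

**Step 3: Potentials on $W$.** Let $a\in W$ lie on a wire with root $(i,j)$. Let $\ell(a)$ be its arc length from the root, counted positively on outgoing wires and negatively on incoming ones. Set

$$\psi(a)=\pm i+j+h\,\ell(a),$$

with the sign $+$ for $f$ and $-$ for $g$. The potential rises by $h^2$ along each wire step used by the flow, and by $2$ along its diagonal. Hence the equalities in (6) hold.

Since $|h\ell|\le1/2$, any two values of $\psi$ differ by at most $3$. We therefore only need to check the inequality in (6) when $|a-b|<3$.

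Disjoint edges of the grid $4\mathbb Z^2$ are at distance at least $4$. Only the first edge of each continuation comes closer than $4$ to $[-8,8]^2$, and this edge has distance at least $3$ from all legs except its own second leg. A second leg has distance at least $3$ from all legs except those of its own wire and its twin. This leaves three cases. In each we use $x^2\ge h|x|$ for $x\in h\mathbb Z$.

(a) *The points lie on one wire and are joined along it by at most two perpendicular segments.* If these have lengths $s$ and $t$, then
$$|a-b|^2=s^2+t^2\ge h(s+t)=|\psi(a)-\psi(b)|.$$

(b) *Both points lie on first legs.* There $\psi(x,y)=\pm\chi(x)+\chi(y)$, where $\chi(x)=hx$ for $x\le0$ and $\chi(x)=1+h(x-1)$ for $x\ge1$. For $x,x'\in h\mathbb Z\setminus(0,1)$ we have $|\chi(x)-\chi(x')|\le(x-x')^2$. Summing over the two coordinates gives the claim.

(c) *The points lie on the legs of a pair of twins, one on each.* Let $s,s'$ be the lengths travelled on the first legs and $t,t'$ those on the second legs. Twins are both outgoing or both incoming, and their root potentials differ by $1$. Hence
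$$|a-b|^2=(s-s')^2+(1+t+t')^2\ge1+h(|s-s'|+t+t')\ge|\psi(a)-\psi(b)|.$$

**Step 4: Extension to $Z$.** Define the cost of a chain of points as the sum of its squared step lengths. Let $d_Z(a,b)$ be the least cost of a chain from $a$ to $b$ in $Z$. We claim that $\psi$ is $1$-Lipschitz on $W$ for this metric.

Split a chain at its visits to $W$. By Step 3, it suffices to consider distinct points $a,z_1,\dots,z_q,b$ with $a,b\in W$, all $z_i\notin W$, and $q\ge1$. If the chain leaves the plane, it costs at least $4$. Otherwise all $z_i$ lie in $\mathbb Z^2$. Each step then costs at least $1$, because the wires are unions of unit lattice edges.

The only remaining case is $q=1$ and $|\psi(a)-\psi(b)|>2$. Here the roots of $a$ and $b$ are opposite corners. If $|a-b|\ge3$, the chain costs at least $9/2$. Otherwise we are in case (b). In each coordinate, one of $a,b$ is then at most $0$ and the other is at least $1$. The point $z_1$ is not a root, so one of its coordinates lies outside $\{0,1\}$. Thus one step has length at least $2$, and the chain costs at least $4$. This proves the claim.

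The McShane extension $\psi(z)=\min_{a\in W}\big(\psi(a)+d_Z(a,z)\big)$ agrees with $\psi$ on $W$ and is $1$-Lipschitz on $Z$. Since $d_Z(a,b)\le|a-b|^2$, it satisfies (6). ∎

### B.3 Proof of Lemma 4.4

We may assume that $\Theta$ is open. The conclusions extend to the boundary by continuity, since contracting ensembles towards an interior point preserves equality of means.

Let $\Phi(P)\in U^*$ be the functional $u\mapsto\langle u,P\rangle$. If $\Phi(P)=\Phi(Q)$, then $S(\cdot,P)=S(\cdot,Q)$. Taking minima gives $G(P)=G(Q)$. Consequently,

$$\Phi(P)=\Phi(Q)\quad\Longrightarrow\quad D(\cdot,P)=D(\cdot,Q)\ \text{ and }\ D(P,Q)=0. \tag{9}$$

Call $Q$ *rich* if no non-zero element of $U$ vanishes on its support.

**Step 1: If $Q$ is rich and $D(R,Q)=0$, then $L_R=L_Q$.** On the simplex over the support of $Q$, the affine function $S(R,\cdot)$ majorises $G$ and touches it at the relative interior point $Q$. By (3), $G$ is differentiable there, with tangent $S(Q,\cdot)$. Thus $L_R=L_Q$ on the support of $Q$, and richness gives equality everywhere.

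**Step 2: Contact sets have interior points.** Fix $b\in\Theta$. Let $E_b\subset U^*$ be the affine space of functionals that agree with evaluation at $b$ on all affine functions. For rich $Q$ with mean $b$, consider the convex set

$$\Gamma_Q=\{\Phi(P):\ \bar P=b,\ D(Q,P)=0\}\subset E_b.$$

Suppose it has empty interior in $E_b$. Then it lies in a hyperplane of $E_b$. So there is a non-affine $u\in U$ with $\langle u,P\rangle=\langle u,Q\rangle$ whenever $\Phi(P)\in\Gamma_Q$. After changing its sign if necessary, $u$ is strictly convex on some ball $I\subset\Theta$ disjoint from the support of $Q$. For the first choice of $U$, it is then strictly convex everywhere.

Since $U$ is finite-dimensional, there are distinct ensembles $\nu,\nu'$ on $I$ with $\Phi(\nu)=\Phi(\nu')$. By richness, there is a signed measure $\lambda$ on the support of $Q$ with $\Phi(\lambda)=\Phi(\nu)$. For small $\varepsilon>0$,

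$$P=Q-\varepsilon\lambda+\varepsilon\nu,\qquad P'=Q-\varepsilon\lambda+\varepsilon\nu'$$

are distinct ensembles with $\Phi(P)=\Phi(P')=\Phi(Q)$.

Let $R$ be the midpoint of an optimal coupling of $P$ and $P'$. For $d=1$, take the monotone coupling, which moves mass only within $I$. For both choices of $U$, the function $u$ is strictly convex on every segment along which mass moves. Hence $\langle u,R\rangle<\langle u,Q\rangle$.

On the other hand, (9) gives $D(R,Q)=D(R,P')\le\kappa_\infty D(P,P')=0$. By Step 1, $L_R=L_Q$, so $D(Q,R)=0$. Since $\bar R=b$, we obtain $\Phi(R)\in\Gamma_Q$, which is a contradiction.

**Step 3: The loss depends only on the mean.** Let $Q,Q'$ be rich with mean $b$, and suppose that the interiors of $\Gamma_Q$ and $\Gamma_{Q'}$ meet. Then $L_Q-L_{Q'}$, viewed as a linear function on $U^*$, vanishes on an open subset of $E_b$ and hence on all of $E_b$. Evaluating at $\Phi(Q)$ gives $D(Q',Q)=0$, so $L_{Q'}=L_Q$ by Step 1.

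A Euclidean space contains only countably many disjoint non-empty open sets. Therefore $L_Q$ takes only countably many values on the rich ensembles with mean $b$. These ensembles form a non-empty convex set, and $L(\cdot,\theta)$ is continuous along its segments. So $L_Q$ is constant on this set. Any ensemble with mean $b$ is a limit of its mixtures with a rich one of the same mean, and hence has the same loss.

**Step 4: Differences are affine.** Let $v$ be a finitely supported signed measure that annihilates all affine functions, and let $F$ be any finite set containing its support. For $P$ in the relative interior of $\Delta_F$ and small $t$, Step 3 gives $L_{P+tv}=L_P$. By (3),

$$t\,\langle L_P,v\rangle=G(P+tv)-G(P).$$

The derivative of the right side with respect to $P$, in a direction $w\in V_F$, is $\langle L_{P+tv}-L_P,w\rangle=0$. Thus $\langle L_P,v\rangle$ is constant on the relative interior of $\Delta_F$, and by continuity on $\Delta_F$. Since $F$ was arbitrary, $\langle L_P-L_{P'},v\rangle=0$ for all $P,P'\in\mathcal E$. Taking $v=(1-s)\delta_a+s\delta_{a'}-\delta_{(1-s)a+sa'}$ shows that $L_P-L_{P'}$ is affine. ∎
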